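\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ep}{\varepsilon}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Corollary}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}
\title{An elementary upper bound for nonlinear tensor product
approximation\thanks{\it Math Subject Classifications.
primary: 41A25; secondary: 41A46, 41A63.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider approximation in $L_p$, $2\le p<\infty$, of periodic functions
of $d$ variables by sums of $M$ products of univariate functions. For
functions with mixed derivative of order $r>(d-1)/d$ bounded in $L_2$,
Bazarkhanov and Temlyakov obtained the rate $M^{-rd/(d-1)}$ up to a power of
$\log M$. We give a short self-contained proof of their theorem, based on
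averaging over random signs. The same proof removes the logarithm and works
for all $r>1/2$. By a known lower bound, the resulting order is sharp.
\end{abstract}

\section{Introduction}

Let $d\ge2$. All functions below are $2\pi$-periodic in each variable, and
norms and convolutions are taken with respect to the normalized Lebesgue
measure. We say that $g$ has rank at most $M$ if
$$
g(x)=\sum_{l=1}^M u^1_l(x_1)\cdots u^d_l(x_d)
$$
with some univariate functions $u^j_l$. The best multilinear approximations
of a function $f$ and of a class $F$ are
$$
\Theta_M(f)_p:=\inf_{\operatorname{rank}g\le M}\|f-g\|_p,\qquad
\Theta_M(F)_p:=\sup_{f\in F}\Theta_M(f)_p .
$$
We deal with the mixed smoothness classes
$$
W^r_q:=\{F_r*\varphi:\ \|\varphi\|_q\le1\},
$$
generated by the Bernoulli kernels
$$
F_r(x):=\prod_{j=1}^dF_r(x_j),\qquad
F_r(t):=1+2\sum_{m=1}^\infty m^{-r}\cos(mt-\pi r/2).
$$
The constants in $\ll$, $\gg$ and $\asymp$ depend only on $d$, $r$ and $p$.

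We first recall what is known for general $d$. In the $L_2$ norm
Temlyakov \cite{T} proved that $\Theta_M(W^r_2)_2\ll M^{-rd/(d-1)}$.
The main theorem of Bazarkhanov and Temlyakov \cite[Theorem 1.1]{BT}
treats the stronger norms: for $2\le p<\infty$ and $r>(d-1)/d$,
\begin{equation}\label{1.1}
\Theta_M(W^r_2)_p\ll
\left(\frac{M}{(\log M)^{d-1}}\right)^{-\frac{rd}{d-1}}.
\end{equation}
At the end of \cite[Section 4]{BT} the factor $(\log M)^{d-1}$ is reduced to
$(\log M)^{d-2}$. Later Malykhin \cite{Mal} obtained, for all $r>0$, the
lower bound
\begin{equation}\label{1.2}
\Theta_M(W^r_\infty)_1\gg M^{-\frac{rd}{d-1}}.
\end{equation}

Our goal is a simple proof of (\ref{1.1}). In Section 3 we prove the
following statement. Since $(d-1)/d\ge1/2$, it contains both (\ref{1.1}) and
the refinement just mentioned.

\begin{Theorem}\label{T1.1}
For $2\le p<\infty$, $r>1/2$ and all $M\ge1$ we have
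$$
\Theta_M(W^r_2)_p\ll M^{-\frac{rd}{d-1}}.
$$
\end{Theorem}

Theorem \ref{T1.1}, the bound (\ref{1.2}) and monotonicity of the $L_p$
norms give the exact order. For $p\le2$ it is already in \cite{Mal}.

\begin{Corollary}\label{C1.1}
For $2\le q\le\infty$, $1\le p<\infty$ and $r>1/2$ we have
$$
\Theta_M(W^r_q)_p\asymp M^{-\frac{rd}{d-1}}.
$$
\end{Corollary}

Let us compare the two proofs. The argument in \cite{BT} takes as given a
nonconstructive estimate for bilinear approximation of trigonometric
polynomials \cite[Lemma 2.2]{T}. It carries that estimate to $d$ variables
by discretizing the $L_p$ norm and distributing the available terms among
the slices of a polynomial. The dyadic blocks of $f$ are then approximated
one by one, and the errors are combined by the Littlewood--Paley theorem.

We need no bilinear estimate, no discretization and no Littlewood--Paley
theory. The dyadic Fourier block of $f\in W^r_2$ with index
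$s=(s_1,\dots,s_d)$ has rank $\ll2^{\|s\|_1-\|s\|_\infty}$ and $L_2$ norm
$\ll2^{-r\|s\|_1}$. The difficulty is that its $L_p$ norm may be much
larger. We split $f$ instead into explicit random blocks which have the same
rank bound and whose expected $L_p$ norm is $\ll2^{-r\|s\|_1}$. Each block
is then either kept or dropped, and the error is estimated by the triangle
inequality.

The ingredients of this construction are known. The univariate approximation
(\ref{3.3}) is the Monte Carlo method of Math\'e \cite{Mat}, in the form used
by Byrenheid, Kunsch and Nguyen \cite[Algorithm 4.3]{BKN}, with signs in
place of Gaussian variables. Taking tensor products of differences of
univariate methods is Smolyak's idea \cite{S}; for randomized versions see
\cite{GW}. Changing the shape of the index set in order to avoid logarithms
is familiar from energy-based sparse grids \cite{BG}. Random embeddings have
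also been applied to entrywise low-rank approximation of tensors, see
\cite{Bu}. Our contribution is the combination of these ideas which yields
Theorem \ref{T1.1}. Everything needed for that theorem is proved below.

\section{Two moment inequalities}

All random variables are real and are defined on finite probability spaces.
We write $\|Z\|_{(p)}:=(\E|Z|^p)^{1/p}$, and $|a|$ stands for the Euclidean
norm of an array $a$ of real numbers. Both lemmas of this section are
classical. The first is a form of the inequalities of Khintchine and
Marcinkiewicz--Zygmund.

\begin{Lemma}\label{L2.1}
Let $p\ge2$ be an even integer and let $Z_1,\dots,Z_n$ be independent with
mean zero. Then
$$
\Big\|\sum_iZ_i\Big\|_{(p)}\le p\Big(\sum_i\|Z_i\|_{(p)}^2\Big)^{1/2}.
$$
\end{Lemma}

\begin{proof}
We may assume that $\sum_i\|Z_i\|_{(p)}^2=1$. Expand $\E(\sum_iZ_i)^p$ and
group the terms $\E Z_{i_1}\cdots Z_{i_p}$ according to the partition of
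$\{1,\dots,p\}$ into classes of positions carrying equal indices. A
partition with a one-element class contributes zero. A partition with
classes of sizes $b_1,\dots,b_m\in[2,p]$ contributes at most
$$
\prod_{\nu=1}^m\sum_i\E|Z_i|^{b_\nu}\le
\prod_{\nu=1}^m\sum_i\|Z_i\|_{(p)}^{b_\nu}\le1 .
$$
There are at most $p^p$ partitions.
\end{proof}

The second lemma is the usual tensorization argument from the theory of
hypercontractivity (compare \cite{Be}).

\begin{Lemma}\label{L2.2}
Let $p\ge2$ and let $\xi^1,\dots,\xi^d$ be independent random vectors in
$\R^K$ such that $\|\sum_ka_k\xi^j_k\|_{(p)}\le B_j|a|$ for all $a\in\R^K$.
Then for every array $c=(c_k)$, $k\in\{1,\dots,K\}^d$,
$$
\Big\|\sum_kc_k\xi^1_{k_1}\cdots\xi^d_{k_d}\Big\|_{(p)}\le B_1\cdots B_d|c|.
$$
\end{Lemma}

\begin{proof}
Write the sum as $\sum_l\eta_l\xi^1_l$, where
$\eta_l:=\sum_{k:\,k_1=l}c_k\xi^2_{k_2}\cdots\xi^d_{k_d}$. Taking the
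expectation in $\xi^1$ first and then using the triangle inequality in
$L_{p/2}$, we get
$$
\Big\|\sum_l\eta_l\xi^1_l\Big\|_{(p)}^2\le
B_1^2\Big\|\sum_l\eta_l^2\Big\|_{(p/2)}\le B_1^2\sum_l\|\eta_l\|_{(p)}^2 .
$$
Each $\eta_l$ is a sum of the same kind with $d-1$ factors, and the lemma
follows by induction.
\end{proof}

\section{Random blocks. Proof of Theorem \ref{T1.1}}

The $L_p$ norm increases with $p$, so we assume from now on that $p$ is an
even integer. It is enough to treat real functions, because the real and
imaginary parts can be approximated separately.

Enumerate the real orthonormal trigonometric system as $e_1(t):=1$,
$e_{2m}(t):=\sqrt2\cos mt$, $e_{2m+1}(t):=\sqrt2\sin mt$, and put
$\psi_k:=F_r*e_k$. Convolution with $F_r$ shifts a harmonic of frequency
$m\ge1$ and multiplies it by $m^{-r}$. Hence $|\psi_k(t)|\ll k^{-r}$ and,
since $r>1/2$,
\begin{equation}\label{3.1}
\sum_{k>N}\psi_k(t)^2\ll(N+1)^{1-2r},\qquad N=0,1,2,\dots
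\end{equation}
Also $F_r\in L_2$, so that $\|F_r*\varphi\|_\infty\ll\|\varphi\|_2$. Thus,
replacing $\varphi$ by its partial Fourier sums, we see that every function
in $W^r_2$ is a uniform limit of polynomials
\begin{equation}\label{3.2}
f(x)=\sum_{k\in\{1,\dots,K\}^d}c_k\psi_{k_1}(x_1)\cdots\psi_{k_d}(x_d),
\qquad |c|\le1,\quad K=2^L .
\end{equation}
As $|\Theta_M(f)_p-\Theta_M(g)_p|\le\|f-g\|_p$, it suffices to prove the
theorem for these polynomials, with a constant independent of $L$.

The main step concerns functions of one variable.

\begin{Lemma}\label{L3.1}
There are random univariate trigonometric polynomials $\Delta_{s,k}$,
$0\le s\le L$, $1\le k\le K$, with the following properties:
\begin{itemize}
\item[(a)] $\psi_k=\sum_{s=0}^L\Delta_{s,k}$ for every $k$;
\item[(b)] $\Delta_{s,1},\dots,\Delta_{s,K}$ span a space of dimension at
most $3\cdot2^s$;
\item[(c)] $\|\sum_ka_k\Delta_{s,k}(t)\|_{(p)}\ll2^{-rs}|a|$ for all $t$ and
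all $a\in\R^K$.
\end{itemize}
Properties (a) and (b) hold for every outcome.
\end{Lemma}

\begin{proof}
Let $\ep_{lk}$, $1\le l,k\le K$, be independent signs, equal to $\pm1$ with
probability $1/2$. For $1\le N\le K$ set
\begin{equation}\label{3.3}
\psi_{N,k}:=\mathbf 1_{\{k\le N\}}\psi_k+\frac1N\sum_{l=1}^N\ep_{lk}Y_{N,l},
\qquad Y_{N,l}:=\sum_{N<m\le K}\ep_{lm}\psi_m .
\end{equation}
Then $\psi_{K,k}=\psi_k$. For a fixed $N$ all the $\psi_{N,k}$ lie in the
span of the $2N$ functions $\psi_l$, $Y_{N,l}$, $l\le N$. Therefore (a) and
(b) hold for
$$
\Delta_{0,k}:=\psi_{1,k},\qquad
\Delta_{s,k}:=\psi_{2^s,k}-\psi_{2^{s-1},k},\quad 1\le s\le L .
$$

To prove (c), fix $a$, $t$ and $N$, and put $X_l:=\sum_ka_k\ep_{lk}$ and
$Z_l:=X_lY_{N,l}(t)$. The variables $Z_1,\dots,Z_N$ are independent, and
$\E Z_l=\sum_{N<k\le K}a_k\psi_k(t)$. Hence
$$
\sum_ka_k(\psi_{N,k}-\psi_k)(t)=\frac1N\sum_{l=1}^N(Z_l-\E Z_l).
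$$
By the Cauchy--Schwarz inequality, Lemma \ref{L2.1} with exponent $2p$, and
(\ref{3.1}),
$$
\|Z_l-\E Z_l\|_{(p)}\le2\|X_l\|_{(2p)}\|Y_{N,l}(t)\|_{(2p)}
\ll|a|N^{1/2-r}.
$$
By Lemma \ref{L2.1} again, averaging over $l$ gains the factor $N^{-1/2}$:
\begin{equation}\label{3.4}
\Big\|\sum_ka_k(\psi_{N,k}-\psi_k)(t)\Big\|_{(p)}\ll N^{-r}|a| .
\end{equation}
For $s\ge1$, property (c) follows from (\ref{3.4}) with $N=2^s$ and
$N=2^{s-1}$. For $s=0$ it follows from (\ref{3.4}) with $N=1$, because
$|\sum_ka_k\psi_k(t)|\ll|a|$ by (\ref{3.1}).
\end{proof}

\noindent{\bf Proof of Theorem \ref{T1.1}.}
Let $f$ be given by (\ref{3.2}). Take $d$ independent copies
$(\Delta^j_{s,k})$, $j=1,\dots,d$, of the family from Lemma \ref{L3.1}.
By (a),
$$
f=\sum_{s\in\{0,\dots,L\}^d}f_s,\qquad
f_s(x):=\sum_kc_k\Delta^1_{s_1,k_1}(x_1)\cdots\Delta^d_{s_d,k_d}(x_d).
$$
By (b), $f_s$ belongs to a tensor product of $d$ spaces of dimensions at
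most $3\cdot2^{s_j}$. Choose a variable with the largest $s_j$, and expand
$f_s$ in a product basis with respect to the other $d-1$ variables. The
coefficients are functions of the chosen variable alone, so for every
outcome
\begin{equation}\label{3.5}
\operatorname{rank}f_s\le3^{d-1}2^{\|s\|_1-\|s\|_\infty}.
\end{equation}
By (c) and Lemma \ref{L2.2}, $\|f_s(x)\|_{(p)}\ll2^{-r\|s\|_1}$ for each
$x$. Integration over $x$ gives
\begin{equation}\label{3.6}
\E\|f_s\|_p\le(\E\|f_s\|_p^p)^{1/p}\ll2^{-r\|s\|_1}.
\end{equation}

It remains to decide which blocks to keep. With an index $s$ associate the
nonnegative integers
$$
h:=\|s\|_\infty,\qquad w:=\sum_{j=1}^d(h-s_j)=dh-\|s\|_1 .
$$
Since $h-w\le s_j\le h$ for all $j$, a given pair $(h,w)$ comes from at most
$(w+1)^d$ indices $s$. Put $\kappa:=1/(2d-1)$, so that
$2\kappa(d-1)=1-\kappa$ and $2\kappa d=1+\kappa$. For an integer $n\ge0$ let
$$
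g_n:=\sum_{s:\ h\le n+2\kappa w}f_s .
$$
Summing geometric progressions in $h$, we obtain from (\ref{3.5})
\begin{align*}
\operatorname{rank}g_n
&\ll\sum_{w\ge0}(w+1)^d\sum_{h\le n+2\kappa w}2^{(d-1)h-w}\\
&\ll2^{(d-1)n}\sum_{w\ge0}(w+1)^d2^{-\kappa w}\ll2^{(d-1)n},
\end{align*}
and from (\ref{3.6})
\begin{align*}
\E\|f-g_n\|_p
&\ll\sum_{w\ge0}(w+1)^d\sum_{h>n+2\kappa w}2^{-r(dh-w)}\\
&\ll2^{-rdn}\sum_{w\ge0}(w+1)^d2^{-r\kappa w}\ll2^{-rdn}.
\end{align*}
Thus $\operatorname{rank}g_n\le C2^{(d-1)n}$, $C=C(d)$, for every choice of
the signs, and $\|f-g_n\|_p\ll2^{-rdn}$ for at least one choice. If
$M\ge C$, we take the largest $n$ with $C2^{(d-1)n}\le M$ and get
$$
\Theta_M(f)_p\ll2^{-rdn}\ll M^{-\frac{rd}{d-1}}.
$$
If $M<C$, the bound $\Theta_M(f)_p\le\|f\|_\infty\ll1$ is sufficient. No
constant depends on $L$, and the theorem is proved. \qed

\begin{Remark}\label{R3.1}
The approximant $g_n$ depends linearly on $f$. By Markov's inequality, for
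each $f$ of the form (\ref{3.2}) it achieves the bound of
Theorem \ref{T1.1} with probability at least $1/2$. The authors of \cite{BT}
ask for a constructive method with near best error. The proof above supplies
a randomized method, but not a deterministic one.
\end{Remark}

\end{document}
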